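\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Cut}{\mathsf{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\mb}{\mathbf}
\newcommand{\mcal}{\mathcal}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\etal}{{\it et al.}}

\title{Distributed Cancellation of Strong Interference in\\ Gaussian Networks of Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Gaussian network of arbitrary topology with $N$ antennas in total and $K$ independent additive interferences, each known non-causally to a given set of nodes. Any node may relay, cooperate or feed back over the air. We make two assumptions. First, the interference is strong: at the destination antennas, the components of each interference are independent and at least as powerful as the largest possible received signal plus noise. Second, every message is either known to all holders of some interference or demanded by all destinations. The second assumption always holds when there is one destination, and it allows arbitrary demands, including multiple unicast, when each source has an interference of its own. Under these assumptions we determine the capacity region to within $2N\log(3K+18)$ bits per message, for all channel gains. The approximating region is described by cuts, and its main constraint is that the holders of each interference must be able to deliver by themselves everything that the other nodes decode. We also show that the order $N\log K$ of the gap to this region cannot be improved.
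\end{abstract}

\section{Introduction}
A transmitter that knows an additive interference in advance can make it harmless to a receiver that does not \cite{Costa,ESZ}. When the knowledge is split among several transmitters, each must deal with its own part, and under strong interference the weakest of them limits the sum rate \cite{PZEK}. Wang \cite{WangCoop} showed that cooperation relieves this bottleneck in the two-user multiple access channel (MAC): a weak transmitter can pass its cancellation signal over a side link to a strong one. In a wireless network, however, such help travels over the same medium as everything else. It crosses relays, mixes with other signals, is itself hit by interference, and reaches receivers for which it was not intended. We ask how much distributed cancellation can achieve in that setting.

Let $\mcal{V}$ be a finite set of nodes. Each node has at least one antenna, there are $N$ antennas in all, and every antenna both transmits and receives. At time $t$ the vector of received signals is
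\begin{align*}
y[t] = Hx[t]+\sum_{k=1}^K s_k[t]+z[t].
\end{align*}
The gain matrix $H\in\mathbb{R}^{N\times N}$ is arbitrary and known to all nodes. The noise $z[t]\sim\mcal{N}(0,I)$ and the interferences $s_k[t]\sim\mcal{N}(0,\Sigma_k)$ are mutually independent and i.i.d.\ in time. The whole sequence $s_k[1],\ldots,s_k[n]$ is known in advance to the nodes of a nonempty set $A_k$, its \emph{holders}.

There are finitely many independent uniform messages. Message $w_m$ has rate $R_m$, is known to a nonempty set of nodes $B_m$, and is demanded by a nonempty set $D_m$ disjoint from $B_m$. The nodes of $D:=\bigcup_m D_m$ are the \emph{destinations}. The input of a node at time $t$ is a function of the messages and interferences it knows and of its outputs before time $t$. Each antenna has expected average power at most $1$. A rate tuple is achievable if the average probability of any decoding error can be made to vanish as $n\to\infty$.

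Call $w_m$ \emph{informed} if $B_m\supseteq A_k$ for some $k$, and let $\mcal{U}$ index the remaining, \emph{uninformed}, messages. Let $Q_{kb}$ be the variance of $s_k$ at antenna $b$, and let $P_b:=(\sum_i|H_{bi}|)^2$ be the largest signal power that this antenna can receive. Our assumptions are the following.
\begin{itemize}
\item[(S)] \emph{Strong interference.} For each $k$, the components of $s_k[t]$ at the antennas of $D$ are independent, and $Q_{kb}\ge 1+P_b$ at each of these antennas.
\item[(T)] \emph{Traffic.} $D_m=D$ for every uninformed message.
\end{itemize}
Nothing is assumed about the interference at the other nodes. With one single-antenna destination, (T) is automatic and (S) is only a condition on power. With several destinations, (T) allows any demands if every source is the sole holder of some interference, as in \cite{PZEK,WangCoop}. Following \cite{ESZ,PZEK}, we also consider \emph{universal} codes. These may use common randomness, and they must meet the power constraints and have vanishing error probability uniformly over all deterministic interference sequences.

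Earlier capacity results with partial knowledge of the interference concern particular topologies. Philosof \etal\ \cite{PZEK} approximate the capacity of the two-user MAC under strong interference by lattice strategies, and show that Costa's binning gives no positive rate there. Wang obtains constant gaps at all interference powers, for two users with orthogonal cooperation links \cite{WangCoop} and for $K$ users without cooperation \cite{WangK}. The MAC with one informed encoder is treated in \cite{KL,SSV,YLSP}, and small relay networks in \cite{Zaidi,SD}. Khisti \etal\ \cite{KELW} study one transmitter whose receivers see different interferences. In the absence of interference, constant gaps are known for arbitrary topologies with multicast \cite{ADT,NNC} or broadcast \cite{KRV,DDF} traffic. A gap of order $N$ is then unavoidable for any computable formula \cite{Wyd}. For general traffic, even the degrees of freedom are discontinuous in the gains \cite{EO}. Finally, distributed cancellation is closely related to computing a sum over a network. Lattice schemes for that task \cite{NG} have been extended to Gaussian networks that have superposition but no broadcast \cite{ZPGS,JWG}.

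\subsection*{Main Contribution}
Under (S) and (T), we characterize the capacity region of every such network to within $2N\log(3K+18)$ bits per message (Theorem~\ref{thm_main}). For universal codes only (T) is needed. The main constraint is as follows: if one side of a cut contains all holders of some interference, then the total rate decoded on the other side is at most the capacity of the cut. This total includes messages that never cross the cut, and it counts a message once for each destination that demands it. We also prove that the order $N\log K$ of the gap is optimal (Theorem~\ref{thm_gap}), whereas the gap for one message without interference is $O(N)$ \cite{ADT}.

The obstacle to extending \cite{PZEK,WangCoop} is that a signal heard by several nodes through arbitrary real gains cannot in general be aligned with a lattice at all of them. Our scheme needs no such alignment. Each node rounds what it hears and transmits a random linear function of the rounded values modulo one. The network is then additive up to \emph{carries}, and the number of carry patterns does not depend on the gains. The holders of each interference simulate the network as if they were alone in it, and steer a linear hash of each destination's output to a value of their choice. A destination sees the sum of these values plus a term determined by the carries, which it corrects.

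Simulating the network at an encoder is the idea behind \cite{KRV,DDF}, where a single source does it. Rounding at the noise level comes from \cite{ADT,AK}, and decoding by a search over noise patterns appears in \cite{DYAJH}. Our analysis of the encoders is the leftover-hash argument in the form used in \cite{YAG}. The outer bound extends the argument of \cite{PZEK} to cuts.

\subsection*{Notations}
The block length is $n$, and boldface denotes a whole block. Logarithms are to base $2$, $\mcal{C}(u):=\frac12\log(1+u)$, and $u^+:=\max\{u,0\}$. We write $\rnd{u}:=\lfloor u+\frac12\rfloor$ and $\fr{u}:=u-\rnd{u}\in[-\frac12,\frac12)$, entrywise for vectors. A node or a set of nodes $\Omega$ used as a subscript of a signal selects its antennas, and $N_\Omega$ is their number. We use the fact that a ball of radius $\rho\sqrt{l}$ in $\mathbb{R}^l$ has volume at most $(2\pi e\rho^2)^{l/2}$.

\section{The Capacity Region}

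\subsection{Main Result}
Let $H_\Omega$ be the submatrix of gains from the antennas of $\Omega$ to those of $\mcal{V}\setminus\Omega$. Define the capacity of a cut, and the minimum cut between disjoint sets of nodes, by
\begin{align*}
\Cut(\Omega):=\tfrac12\log\det(I+H_\Omega H_\Omega^T),\qquad
\Cut(B,J):=\min_{B\subseteq\Omega\subseteq\mcal{V}\setminus J}\Cut(\Omega).
\end{align*}
Let $r_j:=\sum_{m:\,j\in D_m}R_m$ be the total rate demanded by node $j$. For $T\subseteq\mcal{U}$, write $R_T:=\sum_{m\in T}R_m$ and $B_T:=\bigcup_{m\in T}B_m$. Let $\mcal{R}$ be the set of nonnegative rate tuples satisfying
\begin{align}
\sum_{j\in D\setminus\Omega}r_j&\le\Cut(\Omega)&&\text{for every $\Omega$ that contains some $A_k$},\label{eq_R1}\\
\sum_{m\in\mcal{U}:\,B_m\subseteq\Omega}R_m&\le\Cut(\Omega)&&\text{for every $\Omega$ that does not contain $D$}.\label{eq_R2}
\end{align}
Finally, put $g:=2N\log(3K+18)$.

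\begin{lemma}[Outer Bounds]\label{lem_outer}
Under (S) and (T), every achievable rate tuple satisfies \eqref{eq_R1} and \eqref{eq_R2} with $\Cut(\Omega)+N$ in place of $\Cut(\Omega)$, even if common randomness is allowed.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app_outer}.
\end{IEEEproof}

\begin{lemma}[Achievable Rates]\label{lem_inner}
Assume (T), and let nonnegative rates satisfy
\begin{align}
\sum_{j\in J}(r_j+g)&\le\Cut(A_k,J)&&\text{for all $k$ and all nonempty $J\subseteq D\setminus A_k$},\label{eq_in1}\\
R_T+g&\le\Cut(B_T,\{j\})&&\text{for all $j\in D$ and all nonempty $T\subseteq\mcal{U}$}.\label{eq_in2}
\end{align}
Then they are achievable by universal codes. For any $\Sigma_1,\ldots,\Sigma_K$, they are also achievable by deterministic codes.
\end{lemma}
\begin{IEEEproof}
Section~\ref{sec_ach} gives the scheme and its analysis.
\end{IEEEproof}

\begin{theorem}[Constant Gap to Optimality]\label{thm_main}
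Assume (S) and (T). For every gain matrix $H$:
\begin{enumerate}
\item if $(R_m)$ is achievable, then $((R_m-N)^+)\in\mcal{R}$;
\item if $(R_m)\in\mcal{R}$, then $((R_m-g)^+)$ is achievable.
\end{enumerate}
Under (T) alone, both statements hold for the rates achievable by universal codes.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app_gap} deduces this from the two lemmas.
\end{IEEEproof}

\begin{example}[Cooperating Transmitters]
Take the two-user MAC of \cite{WangCoop}, with the cooperation links realized as Gaussian links of capacities $C_{12}$ and $C_{21}$ on separate antennas. Then $\mcal{R}$ is given by
\begin{align*}
R_1+R_2\le\min\{\mcal{C}(\SNR_1)+C_{12},\ \mcal{C}(\SNR_2)+C_{21},\ \mcal{C}(\SNR_1+\SNR_2)\},
\end{align*}
which agrees up to a constant with \cite{WangCoop} under strong interference. Suppose instead that each transmitter has one antenna, and that transmitter $i$ is overheard by transmitter $i'$ at signal-to-noise ratio $\SNR_{ii'}$. Then the first two terms become $\mcal{C}(\SNR_1+\SNR_{12})$ and $\mcal{C}(\SNR_2+\SNR_{21})$.
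\end{example}

\begin{example}[Interference and X Channels]
Take a single hop with single-antenna nodes, in which transmitter $k$ alone knows $s_k$, for $k=1,\ldots,K$. Whatever the demands are, $\mcal{R}$ is given by
\begin{align*}
\sum_{j\in J}r_j\le\min_k\ \mcal{C}\Big(\sum_{j\in J}H_{jk}^2\Big)\qquad\text{for all }J\subseteq D.
\end{align*}
This is the intersection of the cut-set regions of $K$ broadcast channels.
\end{example}

\subsection{Achievability}\label{sec_ach}
We now prove Lemma~\ref{lem_inner}. Put
\begin{align*}
\beta:=\tfrac N2\log(2\pi e),\qquad
\gamma:=N\log\big((K+4)(K+7)\sqrt{\pi e/2}\big),\qquad
\eta:=\tfrac12(g-\beta-\gamma).
\end{align*}
We have $\eta>0$, because $\pi e(K+4)(K+7)<9(K+6)^2$. Message $w_m$ takes $\lfloor 2^{nR_m}\rfloor$ values. All random objects in the code are drawn independently and revealed to all nodes.

\medskip\noindent{\it Relaying}\par
Blocks are vectors in $\mathbb{R}^{nN}$ indexed by (antenna, time), and $H$ acts on each time separately. Let $G$ be an $nN\times nN$ matrix. Its entry in row $(i,t)$ and column $(b,\tau)$ is uniform on $[0,1)$ if $\tau<t$ and antennas $i$ and $b$ belong to the same node. These entries are independent, and all other entries are zero. The nodes operate by the rule
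\begin{align}
\mb{q}=\rnd{\mb{y}},\qquad \mb{x}=\fr{G\mb{q}+\mb{a}_0+\mb{a}_1+\cdots+\mb{a}_K},\label{eq_rule}
\end{align}
where the \emph{control words} $\mb{a}_k$ are specified below, and each node will know its own entries of them. The rule is local and strictly causal. Every input has modulus at most $\frac12$, so the power constraints hold.

For blocks $\mb{a}$ and $\mb{s}$, the noiseless equations
\begin{align}
\mb{x}=\fr{G\mb{q}+\mb{a}},\qquad \mb{q}=\rnd{H\mb{x}+\mb{s}}\label{eq_run}
\end{align}
have a unique solution, found by induction on time. We call it the \emph{run} of $(\mb{a},\mb{s})$. We denote its $\mb{q}$ by $\Phi(\mb{a},\mb{s})$, and the part of it at node $j$ by $\Phi_j(\mb{a},\mb{s})$. Set $\mb{s}_0:=\mb{0}$.

The scheme rests on two claims. The first says that the real network nearly superposes $K+1$ separate runs.

\begin{claim}\label{claim_add}
There is a set $\mcal{E}\subset\mathbb{Z}^{nN}$ with $|\mcal{E}|\le2^{n\gamma}$, depending only on $G$, $H$ and $K$, with the following property. For all control words, all interference sequences, and all $\mb{z}$ with $\|\mb{z}\|^2\le2nN$, the output of \eqref{eq_rule} satisfies
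\begin{align*}
\mb{f}:=\mb{q}-\sum_{k=0}^K\Phi(\mb{a}_k,\mb{s}_k)\in\mcal{E}.
\end{align*}
\end{claim}
\begin{IEEEproof}
Let $\mb{x}^{(k)}$ be the input in the run of $(\mb{a}_k,\mb{s}_k)$, and put $\mb{e}:=\mb{x}-\sum_{k=0}^K\mb{x}^{(k)}$. Subtracting the $K+1$ copies of \eqref{eq_run} from \eqref{eq_rule} removes the control words and the interferences. What remains is
\begin{align*}
\mb{e}-G\mb{f}\in\mathbb{Z}^{nN},\qquad
\|\mb{e}\|_\infty\le\tfrac{K+2}{2},\qquad
\|\mb{f}-H\mb{e}-\mb{z}\|_\infty\le\tfrac{K+2}{2}.
\end{align*}
Define the carries $\mb{c}:=\rnd{\mb{e}}$ and $\mb{d}:=\mb{f}-\rnd{H\mb{e}}$. They are integer vectors, and
\begin{align*}
\mb{e}=\fr{G\mb{f}}+\mb{c},\qquad \mb{f}=\rnd{H\mb{e}}+\mb{d}.
\end{align*}
The first equation gives $e[t]$ from $c[t]$ and $f[1],\ldots,f[t-1]$. The second gives $f[t]$ from $d[t]$ and $e[t]$. Hence $\mb{f}$ is a function of $(G,H,\mb{c},\mb{d})$, and it suffices to count the carries.

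Each entry of $\mb{c}$ has modulus at most $(K+3)/2$, so it takes at most $K+4$ values. Also $\|\mb{d}-\mb{z}\|_\infty\le(K+3)/2$. The unit cubes centered at the possible vectors $\mb{d}$ therefore lie in the ball about the origin of radius
\begin{align*}
\big(\sqrt2+\tfrac{K+4}{2}\big)\sqrt{nN}\le\tfrac{K+7}{2}\sqrt{nN}.
\end{align*}
Their interiors are disjoint, so there are at most $((K+7)\sqrt{\pi e/2})^{nN}$ of them. The product of the two counts is $2^{n\gamma}$.
\end{IEEEproof}

The vector $\mb{f}$ need not be small, since one carry can change all later signals completely. We use only the number of its possible values.

The second claim says that a set of nodes can influence the outputs of another set at nearly the min-cut rate.

\begin{claim}\label{claim_coll}
Let $B$ and $J$ be disjoint nonempty sets of nodes. Let $(\mb{a},\mb{a}')$ be independent of $G$, with the pairs $(a[t],a'[t])$ independent over time. Suppose that $\mb{a}-\mb{a}'$ vanishes outside $B$, and that its entries on $B$ are independent and uniform modulo one. Then, uniformly in $\mb{s}$,
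\begin{align*}
\Pr\{\Phi_J(\mb{a},\mb{s})=\Phi_J(\mb{a}',\mb{s})\}\le2^{-n(\Cut(B,J)-\beta)+o(n)}.
\end{align*}
\end{claim}
\begin{IEEEproof}
The proof is in Appendix~\ref{app_coll}.
\end{IEEEproof}

\medskip\noindent{\it Encoding}\par
A \emph{random word on $B$} is a block whose entries are i.i.d.\ uniform on $[0,1)$ at the antennas of $B$ and zero elsewhere.

\smallskip\noindent 1) Hashes:
Fix a prime $p>1+\max_b\sqrt{P_b}$. Every entry of $\Phi(\mb{a},\mb{s})-\Phi(\mb{a}',\mb{s})$ has modulus less than $p$. Therefore
\begin{align}
\Phi_j(\mb{a},\mb{s})\equiv\Phi_j(\mb{a}',\mb{s})\ (\mathrm{mod}\ p)
\quad\Longrightarrow\quad\Phi_j(\mb{a},\mb{s})=\Phi_j(\mb{a}',\mb{s}).\label{eq_modp}
\end{align}
For $j\in D$, let $\ell_j:=\lceil n(r_j+\gamma+\eta)/\log p\rceil$, and let $L_j$ be a uniform $\ell_j\times nN_j$ matrix over $\mathbb{F}_p$. It acts on integer vectors after reduction modulo $p$.

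\smallskip\noindent 2) Uninformed messages:
For each $m\in\mcal{U}$ and each value of $w_m$, draw a random word $\mb{b}_m(w_m)$ on $B_m$. Write $w_{\mcal{U}}$ for the tuple of uninformed messages, and set
\begin{align*}
\mb{a}_0=\mb{a}_0(w_{\mcal{U}}):=\sum_{m\in\mcal{U}}\mb{b}_m(w_m).
\end{align*}

\noindent 3) Informed messages and cancellation:
Assign each informed message to one index $k$ with $A_k\subseteq B_m$. For $j\in D\setminus A_k$, let $w_{kj}$ be the tuple of messages assigned to $k$ and demanded by $j$. For each value of $w_{kj}$, draw a codeword $\mb{v}_{kj}(w_{kj})$ uniformly from $\mathbb{F}_p^{\ell_j}$. An empty tuple has one value. Draw also an infinite list of random words on $A_k$. The holders of $s_k$ take as $\mb{a}_k$ the first word in this list for which
\begin{align}
L_j\Phi_j(\mb{a}_k,\mb{s}_k)=\mb{v}_{kj}(w_{kj})\qquad\text{for all }j\in D\setminus A_k.\label{eq_steer}
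\end{align}
If there is no such word, they take $\mb{a}_k=\mb{0}$. Every node of $A_k$ can carry out this search before transmission starts.

\medskip\noindent{\it Decoding}\par
If destination $j$ belongs to $A_k$, then it knows $\mb{a}_k$ and $\mb{s}_k$, and it demands no message assigned to $k$. It computes
\begin{align*}
\tilde{\mb{y}}_j:=L_j\Big(\mb{q}_j-\sum_{k\ge1:\,j\in A_k}\Phi_j(\mb{a}_k,\mb{s}_k)\Big).
\end{align*}
When \eqref{eq_steer} holds for every $k\ge1$, the definition of $\mb{f}$ gives
\begin{align}
\tilde{\mb{y}}_j=\sum_{k\ge1:\,j\notin A_k}\mb{v}_{kj}(w_{kj})+L_j\Phi_j(\mb{a}_0(w_{\mcal{U}}),\mb{0})+L_j\mb{f}_j.\label{eq_eff}
\end{align}

For a tuple $\hat w_{\mcal{U}}$ and a nonempty $T\subseteq\mcal{U}$, replace the words $\mb{b}_m(\hat w_m)$, $m\in T$, by fresh random words, keeping the rest of the code fixed. Let $\nu_T(\hat w_{\mcal{U}})$ be the probability that this leaves $\Phi_j(\mb{a}_0(\hat w_{\mcal{U}}),\mb{0})$ unchanged. Call $\hat w_{\mcal{U}}$ \emph{admissible} at $j$ if
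\begin{align}
\nu_T(\hat w_{\mcal{U}})\le2^{-n(R_T+\gamma+\eta)}\qquad\text{for all nonempty }T\subseteq\mcal{U}.\label{eq_adm}
\end{align}
By (T), the messages appearing in \eqref{eq_eff} are exactly those demanded by $j$. The decoder looks for a unique tuple $\hat w$ of these messages that has an admissible uninformed part and satisfies \eqref{eq_eff} with some $\hat{\mb{f}}\in\mcal{E}$ in place of $\mb{f}$.

\medskip\noindent{\it Error Analysis}\par
Fix the messages and the interference sequences. None of the bounds below depends on them.

\smallskip\noindent 1) The encoders:
Fix $k\ge1$, and put $\mathbb{G}_k:=\prod_{j\in D\setminus A_k}\mathbb{F}_p^{\ell_j}$. Given $G$ and the matrices $L_j$, let $\mu_k$ be the law on $\mathbb{G}_k$ of $(L_j\Phi_j(\mb{a},\mb{s}_k))_j$, where $\mb{a}$ is a random word on $A_k$. Its $\chi^2$-divergence from the uniform law is $\chi_k^2=|\mathbb{G}_k|\sum_v\mu_k(v)^2-1$.

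The expectation of $\sum_v\mu_k(v)^2$ is the probability that two independent words $\mb{a},\mb{a}'$ give the same hashes. Let $J$ be the set of $j\in D\setminus A_k$ at which $\Phi_j(\mb{a},\mb{s}_k)=\Phi_j(\mb{a}',\mb{s}_k)$. Given $(G,\mb{a},\mb{a}')$, the hashes at the other destinations agree independently with probabilities $p^{-\ell_j}$, by \eqref{eq_modp}. The case $J=\emptyset$ contributes at most $1$ to $\E\chi_k^2+1$. Claim~\ref{claim_coll} therefore gives
\begin{align*}
\E\chi_k^2\le\sum_{\emptyset\ne J\subseteq D\setminus A_k}\Big(\prod_{j\in J}p^{\ell_j}\Big)2^{-n(\Cut(A_k,J)-\beta)+o(n)}\le2^{-n\eta+o(n)}.
\end{align*}
The last step uses \eqref{eq_in1} and $|J|(\gamma+\eta-g)+\beta\le-\eta$.

Consider now an \emph{ideal experiment}. In it, $\mb{a}_1,\ldots,\mb{a}_K$ are independent random words on $A_1,\ldots,A_K$, the codewords $\mb{v}_{kj}(w_{kj})$ of the true messages are defined by \eqref{eq_steer}, and everything else is drawn as before. Given $G$ and the $L_j$, the tuple $(\mb{v}_{kj}(w_{kj}))_j$ is uniform in the real experiment and has law $\mu_k$ in the ideal one. Given also a value of this tuple with positive $\mu_k$-probability, $\mb{a}_k$ has the same law in both, namely that of a random word conditioned on \eqref{eq_steer}. The total variation distance between the joint laws of the matrices, codewords, control words and noise is thus at most $\sum_k\frac12(\E\chi_k^2)^{1/2}$, which tends to zero.

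It suffices to work in the ideal experiment. There \eqref{eq_eff} always holds, and $L_j$ is independent of $G$, of the control words, of all words $\mb{b}_m(\cdot)$, and of $\mb{z}$. These variables determine $\mb{f}$.

\smallskip\noindent 2) The true messages:
By Claim~\ref{claim_add} and the law of large numbers, $\mb{f}\in\mcal{E}$ with probability tending to one. By Claim~\ref{claim_coll} with $B=B_T$ and $J=\{j\}$,
\begin{align*}
\E\,\nu_T(w_{\mcal{U}})\le2^{-n(\Cut(B_T,\{j\})-\beta)+o(n)}.
\end{align*}
Markov's inequality and \eqref{eq_in2} show that $w_{\mcal{U}}$ violates \eqref{eq_adm} with probability at most $2^{-n\eta+o(n)}$. So the true tuple passes the decoder's test with probability tending to one.

\smallskip\noindent 3) Wrong messages:
Condition on $G$. There are at most $2^{n(r_j+\gamma)}$ pairs $(\hat w,\hat{\mb{f}})$ with $\hat w$ wrong. Such a pair can satisfy \eqref{eq_eff} in three ways.

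First, suppose that $\hat w_{kj}\ne w_{kj}$ for some $k$. Then $\mb{v}_{kj}(\hat w_{kj})$ is uniform and independent of all other terms of the equation, which therefore holds with probability $p^{-\ell_j}$.

Otherwise, $\hat w$ is wrong exactly on a nonempty set $T\subseteq\mcal{U}$. The equation then reads $L_j\mb{u}=0$, where
\begin{align*}
\mb{u}:=\Phi_j(\mb{a}_0(\hat w_{\mcal{U}}),\mb{0})-\Phi_j(\mb{a}_0(w_{\mcal{U}}),\mb{0})+\hat{\mb{f}}_j-\mb{f}_j
\end{align*}
is independent of $L_j$. The second way is that $\mb{u}\not\equiv0$ modulo $p$ and $L_j\mb{u}=0$, which has probability at most $p^{-\ell_j}$. Summed over all pairs, the first two ways contribute at most $2^{n(r_j+\gamma)}p^{-\ell_j}\le2^{-n\eta}$.

The third way is that $\mb{u}\equiv0$ modulo $p$. Condition on everything except the words $\mb{b}_m(\hat w_m)$, $m\in T$, which were not used in transmission. By \eqref{eq_modp}, at most one value of $\Phi_j(\mb{a}_0(\hat w_{\mcal{U}}),\mb{0})$ gives $\mb{u}\equiv0$. If that value occurs, then $\nu_T(\hat w_{\mcal{U}})$ equals its conditional probability. Hence the probability that it occurs and that $\hat w_{\mcal{U}}$ is admissible is at most $2^{-n(R_T+\gamma+\eta)}$. For each $T$ there are at most $2^{n(R_T+\gamma)}$ such pairs, so they contribute at most $2^{-n\eta}$.

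The error probability thus vanishes uniformly over the messages and the interference sequences, and the code is universal. For Gaussian interferences, averaging shows that some realization of the code has vanishing average error probability. This proves Lemma~\ref{lem_inner}.

Two remarks on the assumptions close the section.

\begin{remark}
Assumption (S) is used only in the outer bound. If the interference at the destinations is weaker or correlated, but has a nonsingular covariance, \eqref{eq_general} below gives the additional gap explicitly. That gap is unbounded as the covariance becomes small or singular. In particular, Theorem~\ref{thm_main} does not contain the results of \cite{WangCoop,WangK} for moderate interference, and its constant is larger than theirs.
\end{remark}

\begin{remark}
Some restriction on the traffic is needed. Without (T), the case $K=0$ includes all Gaussian interference channels, and their capacity regions are not approximated by cuts \cite{EO}.
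\end{remark}

\section{The Order of the Gap}
The factor $\log K$ in $g$ comes from the accumulated rounding errors of separate runs. We now show that every code can suffer a loss of the same order.

\subsection{Main Result}

\begin{theorem}[Optimal Order of the Gap]\label{thm_gap}
For every $K\ge8$ and every even $N\ge4K$, there is a network with $N$ antennas, $K$ interferences, one message and one destination, satisfying (S) and (T), whose capacity is at most
\begin{align*}
\max\mcal{R}-\frac{N}{16}\log\frac K8 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
The network is described next, and its capacity is bounded in Lemma~\ref{lem_example}.
\end{IEEEproof}

\subsection{The Network}
Write $N=2M+2K$, so that $M\ge N/4$. There are a source with $M$ antennas, $K$ helpers with one antenna each, and a destination with $M+K$ antennas. Only the source knows the message, and only helper $k$ knows $s_k$.

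Source antenna $i$ reaches destination antenna $i$ with gain $\sqrt K$, for $i\le M$. Helper $k$ reaches destination antenna $M+k$ with gain $\sqrt{K^M-1}$. All other gains are zero. The interferences vanish away from the destination and satisfy (S) there. On the first $M$ destination antennas they have a common variance $Q\ge K+1$.

Each helper's link has capacity $\frac M2\log K$, and the source's links have total capacity $\frac M2\log(1+K)$. Hence $\mcal{R}=[0,\frac M2\log K]$.

\begin{lemma}\label{lem_example}
The capacity of this network is at most $\frac M4(\log K+3)$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app_example}.
\end{IEEEproof}

The difference from $\max\mcal{R}$ is $\frac M4\log\frac K8\ge\frac N{16}\log\frac K8$, which proves Theorem~\ref{thm_gap}.

\begin{remark}
The loss arises because each helper must describe its interference to within $1/K$ of the distortion that can be tolerated in the sum. Theorems~\ref{thm_main} and~\ref{thm_gap} give the order of the worst-case gap for large $K$ and $N\ge4K$. We have not determined its leading constant.
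\end{remark}

\appendices
\section{Converse Proofs}

\subsection{Proof of Lemma~\ref{lem_outer}}\label{app_outer}
Fix $\Omega$, and put $F:=\mcal{V}\setminus\Omega$ and $u[t]:=H_\Omega x_\Omega[t]+z_F[t]$. The matrix $\Theta:=\frac1n\sum_t\E\,x_\Omega[t]x_\Omega[t]^T$ has trace at most $N_\Omega$, so $\det(I+\Theta)\le2^{N_\Omega}$. Moreover,
\begin{align*}
\det(I+H_\Omega\Theta H_\Omega^T)&\le\det(I+H_\Omega(I+\Theta)H_\Omega^T)\\
&=\det(I+\Theta)\det\big((I+\Theta)^{-1}+H_\Omega^TH_\Omega\big)\le2^{N_\Omega+2\Cut(\Omega)}.
\end{align*}
Since $z[t]$ is independent of $x[t]$, the Gaussian entropy bound and the concavity of $\log\det$ give
\begin{align}
\sum_th(u[t])-h(\mb{z}_F)\le n\big(\Cut(\Omega)+N_\Omega/2\big).\label{eq_cutent}
\end{align}
Below, $w$ denotes all the messages, and $\epsilon_n\to0$.

\smallskip\noindent 1) The bound \eqref{eq_R1}:
Let $\Omega\supseteq A_k$, and assume that $J:=D\setminus\Omega$ is nonempty. Put $F':=F\setminus J$, and write $s$ for $s_k$. Let $\xi$ collect the other interferences and any common randomness. No node of $F$ knows $\mb{s}$. Therefore
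\begin{align}
y_F[t]=u[t]+s_F[t]+\psi[t],\label{eq_known}
\end{align}
where $\psi[t]$ is a function of $(w,\xi,y_F^{t-1})$.

Node $j\in J$ can decode its demands from $\mb{y}_j$, $\xi$ and the other messages. Fano's inequality gives $n(r_j-\epsilon_n)\le I(w;\mb{y}_j|\xi)$. Write $s[t]=\Lambda s_J[t]+s'[t]$, with $\Lambda$ a constant matrix and $s'[t]$ independent of $s_J[t]$, and put $\zeta:=(w,\xi,\mb{s}')$. Summing over $j$, and using subadditivity of entropy and further conditioning, we obtain
\begin{align}
n\sum_{j\in J}(r_j-\epsilon_n)\le\sum_{j\in J}h(\mb{y}_j|\xi)-h(\mb{y}_J|\zeta).\label{eq_fano}
\end{align}
Given $\xi$, the other interferences can be subtracted from the outputs. With $b$ running over the antennas of $J$, this yields
\begin{align}
\sum_{j\in J}h(\mb{y}_j|\xi)\le\frac n2\sum_b\log\Big[2\pi e\big(1+(\sqrt{P_b}+\sqrt{Q_{kb}})^2\big)\Big].\label{eq_up}
\end{align}

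For the last term of \eqref{eq_fano}, write
\begin{align*}
h(\mb{y}_J|\zeta)=h(\mb{s}_J,\mb{y}_F|\zeta)-h(\mb{s}_J,\mb{y}_{F'}|\mb{y}_J,\zeta).
\end{align*}
The first entropy on the right is at least $h(\mb{s}_J)+h(\mb{z}_F)$, because $\mb{s}_J$ is independent of $\zeta$ and each $y_F[t]$ contains fresh noise. The second equals
\begin{align*}
\sum_th\big(s_J[t],y_{F'}[t]\ \big|\ s_J^{t-1},y_{F'}^{t-1},\mb{y}_J,\zeta\big).
\end{align*}
In term $t$, the conditioning determines $y_J[t]$, $\psi[t]$ and $s'[t]$. By \eqref{eq_known}, up to a shift determined by the conditioning,
\begin{align*}
\big(s_J[t],\ y_{F'}[t]\big)=\big(-u_J[t],\ u_{F'}[t]-\Lambda_{F'}u_J[t]\big),
\end{align*}
where $\Lambda_{F'}$ consists of the rows of $\Lambda$ at $F'$. This is a volume-preserving linear image of $u[t]$, so term $t$ is at most $h(u[t])$. By \eqref{eq_cutent},
\begin{align*}
h(\mb{y}_J|\zeta)\ge h(\mb{s}_J)-n\big(\Cut(\Omega)+N_\Omega/2\big).
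\end{align*}
Combining this with \eqref{eq_fano} and \eqref{eq_up} gives
\begin{align}
\sum_{j\in J}r_j\le\Cut(\Omega)+\frac{N_\Omega}{2}+\frac12\log\frac{\prod_b\big(1+(\sqrt{P_b}+\sqrt{Q_{kb}})^2\big)}{\det\mathrm{Cov}(s_J[1])}.\label{eq_general}
\end{align}
So far we have used only that this covariance is nonsingular. Under (S), its determinant is $\prod_bQ_{kb}$, and each factor in the numerator is at most $4Q_{kb}$. The right side of \eqref{eq_general} is then at most $\Cut(\Omega)+N_\Omega/2+N_J\le\Cut(\Omega)+N$.

\smallskip\noindent 2) The bound \eqref{eq_R2}:
Let $T:=\{m\in\mcal{U}:B_m\subseteq\Omega\}$. By (T), a node of $F$ decodes $w_T:=(w_m)_{m\in T}$. Let $\xi'$ collect the other messages, all interferences and any common randomness. Then $y_F[t]-u[t]$ is a function of $(\xi',y_F^{t-1})$, and
\begin{align*}
n(R_T-\epsilon_n)\le I(w_T;\mb{y}_F|\xi')\le\sum_th(u[t])-h(\mb{z}_F).
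\end{align*}
Inequality \eqref{eq_cutent} finishes the proof.

\subsection{Proof of Lemma~\ref{lem_example}}\label{app_example}
We use two classical facts about the Fisher information $\mathsf{J}$ of a random vector, defined as the trace of its Fisher matrix \cite{Stam,DCT}. Let $Z$ be an independent standard Gaussian vector. De Bruijn's identity states that, for $X$ with finite second moment and $0<a<b$,
\begin{align*}
h(X+\sqrt bZ)-h(X+\sqrt aZ)=\frac{\log e}{2}\int_a^b\mathsf{J}(X+\sqrt\tau Z)\,d\tau .
\end{align*}
Stam's inequality gives $\mathsf{J}(\sum_{k=1}^KV_k)\le K^{-2}\sum_k\mathsf{J}(V_k)$ for independent $V_k$ with finite Fisher information.

Put $l:=nM$. In this proof $\mb{x}\in\mathbb{R}^l$ is the input of the source, and $\mb{s}_k,\mb{y},\mb{z}\in\mathbb{R}^l$ refer to the first $M$ destination antennas. Thus $\mb{y}=\sqrt K\mb{x}+\sum_k\mb{s}_k+\mb{z}$. Let $t_k$ consist of the remaining components of interference $k$, together with the output of helper $k$'s link before any interference is added. Write $t:=(t_1,\ldots,t_K)$.

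The destination's observation is a function of $(\mb{y},t)$. The pairs $(\mb{s}_k,t_k)$ are independent of one another and of $(w,\mb{x},\mb{z})$. By (S) and the capacity of the helper's link,
\begin{align}
I(\mb{s}_k;t_k)\le\tfrac l2\log K.\label{eq_link}
\end{align}
Define
\begin{align*}
\phi(\tau):=h\Big(\sum_k\mb{s}_k+\sqrt\tau Z\,\Big|\,t\Big),\qquad
\phi_k(\tau):=h(\mb{s}_k+\sqrt\tau Z\,|\,t_k),\qquad
\Delta:=\phi(K)-\phi(1).
\end{align*}
Adding independent noise does not decrease entropy. Together with data processing, this gives
\begin{align*}
h(\mb{y}|t)\le h\Big(\sqrt K(\mb{x}+Z)+\sum_k\mb{s}_k\,\Big|\,t\Big)\le\phi(K)+I(\mb{x};\mb{x}+Z)\le\phi(K)+\tfrac l2 .
\end{align*}
By Fano's inequality,
\begin{align}
n(R-\epsilon_n)\le I(\mb{x};\mb{y}|t)=h(\mb{y}|t)-\phi(1)\le\Delta+\tfrac l2.\label{eq_rate}
\end{align}

We bound $\Delta$ twice, using two adjacent ranges of noise levels. First, with $Z'$ an independent copy of $Z$, we have $\Delta=I(Z';\sum_k\mb{s}_k+Z+\sqrt{K-1}\,Z'\,|\,t)$. Removing all but one of the interferences can only increase this mutual information. Hence
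\begin{align}
\Delta\le\phi_k(K)-\phi_k(1)\qquad\text{for each }k.\label{eq_coarse}
\end{align}
Second, split $\sqrt\tau Z$ into $K$ independent parts of variance $\tau/K$, and attach one to each $\mb{s}_k$. Given $t$, the resulting summands are independent. Apply Stam's inequality for each value of $t$, average over $t$, and integrate over $\tau\in[1,K]$. De Bruijn's identity gives
\begin{align}
\Delta\le\frac1K\sum_k\big[\phi_k(1)-\phi_k(1/K)\big].\label{eq_fine}
\end{align}

Since $Q\ge K$, we have $\phi_k(K)\le\frac l2\log(2\pi e(Q+K))\le h(\mb{s}_k)+\frac l2$. Also $\phi_k(1/K)\ge h(\mb{s}_k|t_k)$. Average \eqref{eq_coarse} over $k$, add \eqref{eq_fine}, and apply \eqref{eq_link}:
\begin{align*}
2\Delta\le\frac1K\sum_k\big[\phi_k(K)-\phi_k(1/K)\big]\le\tfrac l2(1+\log K).
\end{align*}
Substituting into \eqref{eq_rate} yields $R\le\frac M4(\log K+3)$.

\section{Gap Analysis}\label{app_gap}
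We prove Theorem~\ref{thm_main}.

Let $(R_m)$ be achievable, and replace each $R_m$ by $(R_m-N)^+$. The left side of each constraint in \eqref{eq_R1} and \eqref{eq_R2} is a sum of rates with positive integer coefficients. It therefore either becomes zero or decreases by at least $N$. By Lemma~\ref{lem_outer}, the constraint holds in both cases.

Next let $(R_m)\in\mcal{R}$, and put $R'_m:=(R_m-g)^+$. Discard the messages with $R_m'=0$, and treat nodes with no remaining demand as relays. Assumption (T) is preserved. Each remaining destination has $r'_j+g\le r_j$. For a nonempty set $J$ of remaining destinations outside $A_k$, apply \eqref{eq_R1} to a cut attaining $\Cut(A_k,J)$. This gives \eqref{eq_in1} for the new rates. Similarly, $R'_T+g\le R_T$ for each nonempty set $T$ of remaining uninformed messages, so \eqref{eq_R2} gives \eqref{eq_in2}. By Lemma~\ref{lem_inner}, $(R'_m)$ is achievable, and it is also achievable by universal codes.

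Finally, a universal code is reliable when the interferences are drawn from a Gaussian law satisfying (S). Lemma~\ref{lem_outer} therefore applies to it under (T) alone.

\section{Proof of Claim~\ref{claim_coll}}\label{app_coll}
Let $(\mb{x},\mb{q})$ and $(\mb{x}',\mb{q}')$ be the runs of $(\mb{a},\mb{s})$ and $(\mb{a}',\mb{s})$. As in \cite{ADT}, we follow the set of nodes that can tell the runs apart:
\begin{align*}
\Omega_t:=B\cup\{v:\ q_v[\tau]\ne q'_v[\tau]\text{ for some }\tau<t\},\qquad t=1,\ldots,n+1.
\end{align*}
These sets increase with $t$. Let $\mcal{F}_t$ be generated by the entries of $\mb{a},\mb{a}'$ and the rows of $G$ whose time index is less than $t$. It determines both runs before time $t$, and hence $\Omega_t$.

Condition on $\mcal{F}_t$, and write $\Omega:=\Omega_t$. At every antenna outside $\Omega$, the two inputs at time $t$ coincide. At an antenna $i$ of $\Omega$,
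\begin{align*}
x_i[t]-x_i'[t]\equiv\sum_{b,\ \tau<t}G_{(i,t),(b,\tau)}\big(q_b[\tau]-q'_b[\tau]\big)+a_i[t]-a'_i[t]\pmod1 .
\end{align*}
If $i$ belongs to $B$, the last difference is uniform modulo one. If not, the sum contains a nonzero integer multiple of a fresh uniform entry of $G$, which is again uniform modulo one. Different antennas involve independent variables. Thus $\delta:=x_\Omega[t]-x'_\Omega[t]$ is uniform modulo $\mathbb{Z}^{N_\Omega}$. In particular, the probability that $\delta$ lies in a Borel set is at most the volume of that set.

We always have $\|\delta\|_\infty<1$. If $\Omega_{t+1}=\Omega_t$, the rounded outputs outside $\Omega$ agree at time $t$, so $\|H_\Omega\delta\|_\infty<1$ as well. In that case
\begin{align*}
\delta^T(I+H_\Omega^TH_\Omega)\delta<N .
\end{align*}
This ellipsoid has volume at most $(2\pi eN/N_\Omega)^{N_\Omega/2}\,2^{-\Cut(\Omega)}$. The first factor increases with $N_\Omega$ on $[1,N]$, so the volume is at most $2^{\beta-\Cut(\Omega)}$.

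Let $E_t$ be the event that $\Omega_t\cap J=\emptyset$ and $\Omega_{t+1}=\Omega_t$. It is $\mcal{F}_{t+1}$-measurable, and we have shown that
\begin{align*}
\Pr\{E_t\,|\,\mcal{F}_t\}\le\theta:=2^{\beta-\Cut(B,J)}.
\end{align*}
If $\mb{q}_J=\mb{q}'_J$, then no $\Omega_t$ meets $J$. The set $\Omega_t$ can grow at most $N$ times, so at least $n-N$ of the events $E_1,\ldots,E_n$ occur. For $n>N$, a union bound over the choices of these times gives
\begin{align*}
\Pr\{\mb{q}_J=\mb{q}'_J\}\le\binom nN\theta^{\,n-N}=2^{-n(\Cut(B,J)-\beta)+o(n)},
\end{align*}
and the bound does not depend on $\mb{s}$.

\end{document}
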